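# A Staircase Law for the Rearrangement of Random Full Stacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work asks how many times a typical object is handled in an optimal stack rearrangement. The setting is a uniformly random instance with $w$ full stacks of depth $d$ and one empty stack, where $w\to\infty$ and $d=w^{\alpha+o(1)}$ for a fixed $\alpha>0$. If objects need only reach their goal stacks, the optimal number of moves per object converges in probability to 4 for every $\alpha$. If their depths are also prescribed, the limit is 4 for $\alpha<1/2$, 5 for $1/2<\alpha<2$, and $\lceil\alpha\rceil+3$ for non-integer $\alpha>2$. At the remaining values of $\alpha$, the cost is confined asymptotically between the two adjacent steps. In each case where the limit is determined, with high probability every optimal solution moves almost all objects exactly that many times, and a polynomial-time solver attains the limit.

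## I. Introduction

Dense storage systems, such as container yards and gravity-fed shelves, save space by exposing only one object per stack. The price is paid during rearrangement, when an object may have to be grasped several times on its way to its goal. Han, Stiffler, Bekris and Yu [1] modeled this task with $n=wd$ objects in $w$ stacks of depth $d$, plus one empty buffer stack. They studied a labeled version (LSR), which prescribes a position for each object, and a column-labeled version (C-LSR), which prescribes only a stack.

Their most effective search heuristic, CBH, charges each object at most two actions, and their optimal solutions for small instances often use about two actions per object. This suggests a question that bounds on the order of growth cannot answer: *how many times is a typical object moved in an optimal solution of a large random instance?*

The answer turns out to be an integer, and it is at least four. For uniformly random instances with $w\to\infty$ and $d=w^{\alpha+o(1)}$, the optimal number of actions per object has the following limits.

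| | $0<\alpha<\frac12$ | $\frac12<\alpha<2$ | $2<\alpha<3$ | $k-1<\alpha<k$, integer $k\ge4$ |
|---|---|---|---|---|
| C-LSR | 4 | 4 | 4 | 4 |
| LSR | 4 | 5 | 6 | $k+3$ |

Prescribing depths is therefore asymptotically free below $d\approx\sqrt w$, and it costs one extra action per object from there up to $d\approx w^2$. On these instances, CBH asymptotically accounts for at most half of the optimum.

The lower bounds rest on a trade-off. Only $d$ positions are vacant at any time, so few stacks can be accessed deeply at once. Shallow positions offer many choices, but they are too few to hold the objects for long. The matching solver works from both ends of the instance and meets in the middle.

**Related Work:** The bounds in [1] are $\Omega(n\max\{1,\log_w d\})$ and $O(n\max\{\log w,\log d\})$ for LSR. The counting argument behind the former yields $(1+\alpha)/2$ actions per object. The closest later work is by Szegedy and Yu [2], whose Rubik table method solves every instance with $d\le w^{m/2}$ in $O(3^m n)$ actions, and in $27n$ actions when $d=\sqrt w$. Those upper bounds hold in the worst case and give the order of growth for fixed $\alpha$. The present results concern random instances and give the exact constant. Geft [3] proved that optimal LSR is NP-hard. For container retrieval from many stacks, Galle et al. [4] showed that the average optimum approaches a simple lower bound, in contrast to the behavior of CBH here.

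Several ingredients come from earlier work. Routing through a grid of stacks, and using stack tops as working space, both appear in [2]. Cutting a solution into windows and counting possibilities is in the spirit of external-memory lower bounds [5]. Sorting on parallel stacks through monotone subsequences is classical [6], [7], as is merging on networks of stacks [8].

## II. Problem Formulation

There are $w+1$ stacks $0,\dots,w$ of capacity $d$, holding $n=wd$ objects. Stack $0$ is empty at the start and at the end. A *position* is a stack together with a *depth* in $\{1,\dots,d\}$. Depth $d$ is the bottom, and depth is measured from the rim even if the stack is partly filled. An *action* moves the top object of one stack onto another stack that is not full. Objects keep their positions between their actions, and every action is reversible.

An instance is a permutation $\sigma$ of the $n$ positions in stacks $1,\dots,w$.

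**Problem 1 (LSR).** Bring the object that starts at $p$ to $\sigma(p)$, for every $p$.

**Problem 2 (C-LSR).** Bring the object that starts at $p$ to the stack containing $\sigma(p)$, for every $p$.

The objective is to minimize the number of actions. Throughout, $\sigma$ is uniformly random, $w\to\infty$, and $\log d/\log w\to\alpha\in(0,\infty)$. An event holds *with high probability* (w.h.p.) if its probability tends to 1. Define

$$
f^-(\alpha)=\begin{cases}4,&\alpha\le\frac12,\\ \max\{5,\lceil\alpha\rceil+3\},&\alpha>\frac12,\end{cases}
\qquad
f^+(\alpha)=\begin{cases}4,&\alpha<\frac12,\\ \max\{5,\lfloor\alpha\rfloor+4\},&\alpha\ge\frac12.\end{cases}
$$

These functions agree except at the *thresholds* $\frac12,2,3,4,\dots$, where they differ by one.

## III. Structural Analysis

This section is deterministic. Fix a constant $K\ge1$ and consider any solution with at most $Kn$ actions. Put $\lambda=\exp\sqrt{\ln w}$, which is $w^{o(1)}$ but eventually exceeds every fixed power of $\log w$. All estimates are uniform over such solutions.

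A *stay* is the period between two consecutive actions of one object. Its *class* is the power of two $B$ such that its depth lies in $[B,2B)$. The *width* of the class is

$$b=\min\{w,\ d/B\}\in[1,w].$$

For an integer $1\le\tau\le d$, cut the solution into consecutive *windows* of $\tau$ actions, the last possibly shorter. The number of windows is $M\le 2Kn/\tau$.

**Lemma III.1.** *In any window, at most $2d/k$ stacks have a push or a pop at depth at least $k$.*

*Proof.* Each such stack has at least $k$ vacancies just before that push or just after that pop. The number of vacancies of a stack never exceeds its number at the start of the window plus the number of pops from it during the window. Summed over all stacks, these bounds total at most $d+\tau\le2d$. ∎

Let $G_B$ be the directed graph on windows with an arc $x\to y$ whenever some stay of class $B$ begins in $x$ and ends in $y$. Loops are allowed.

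**Lemma III.2.** *Let class $B$ have width $b$. Then $G_B$ has at most $6bM$ arcs. All but $O(n/\lambda)$ stays of class $B$ last at most $\lambda n/b$ actions and begin in a window of out-degree at most $\lambda b$ in $G_B$.*

*Proof.* Two stays in the same stack cannot give arcs $x\to y$ and $x'\to y'$ with $x<x'<y<y'$, because the second object would lie above the first and leave later. The arcs from one stack therefore form an outerplanar graph with loops. If they touch $v$ windows, there are at most $3v$ of them. By Lemma III.1 and $w+1\le2w$, each window is touched by at most $2b$ stacks. This gives $6bM$ arcs in total.

Consequently, at most $6M/\lambda$ windows have out-degree above $\lambda b$. They contain $O(n/\lambda)$ actions.

Finally, there are $B(w+1)\le2n/b$ positions of class $B$. The stays of this class thus have total duration at most $2Kn^2/b$, and at most $2Kn/\lambda$ of them last longer than $\lambda n/b$. ∎

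The *profile* of an object moved $m\ge1$ times is the sequence $(B_1,\dots,B_{m-1})$ of the classes of its stays. A profile is *heavy* if at least $n/\sqrt\lambda$ objects have it. A set $E$ of pairs of positions *captures* $\sigma$ if $(p,\sigma(p))\in E$ for at least $n/\lambda$ positions $p$.

The next lemma turns a heavy profile into a capturing set with a short description. Descriptions use one fixed binary encoding of the data listed in the proof.

**Lemma III.3.** *Fix $m\ge1$, and let a heavy profile have widths $b_1,\dots,b_{m-1}$. Let $\tau\le d$, with $\tau=d$ in the case of C-LSR.*

*(a) Some set of size at most $w^{o(1)}n^2/\min_i b_i$ captures $\sigma$ and has a description of $w^{o(1)}n/\tau$ bits. For $m=1$, read the minimum as $w$.*

*(b) For each $I\subseteq\{1,\dots,m-1\}$, some set of size at most*

$$w^{o(1)}\,n\tau\prod_{i\in I}b_i\prod_{i\notin I}\frac{n}{b_i\tau}$$

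*captures $\sigma$ and has a description of $w^{o(1)}(n/\tau)(1+\sum_{i\in I}b_i)$ bits.*

*Proof.* From the objects with this profile, discard those that have an exceptional stay in Lemma III.2, and those whose initial or final depth is below $d/\lambda$. Only $O(n/\lambda)$ are discarded, so at least $n/\lambda$ remain.

Let $P_x$ be the set of initial positions, of depth at least $d/\lambda$, of objects whose first action lies in window $x$. Then $|P_x|\le\tau$, and $P_x$ meets at most $2\lambda$ stacks by Lemma III.1. It is an interval in each of them, since the original objects of a stack first move in top-to-bottom order.

Define $Q_y$ likewise from final positions and last actions. If $\tau=d$, enlarge $Q_y$ to the union of the stacks it meets. In all cases, $Q_y$ consists of at most $2\lambda$ intervals and $|Q_y|\le2\lambda\tau$.

Suppose a set $\Gamma$ of pairs of windows contains the pair (first window, last window) of every remaining object. Then

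$$E=\bigcup_{(x,y)\in\Gamma}P_x\times Q_y$$

captures $\sigma$, and $|E|\le2\lambda\tau^2|\Gamma|$. The enlargement of $Q_y$ makes this valid for C-LSR too.

For (a), take all pairs with
$$0\le y-x\le m\Big(1+\frac{\lambda n}{\tau\min_i b_i}\Big).$$

For (b), take the endpoints of all sequences $x_0,\dots,x_{m-1}$ satisfying the following conditions.

- For $i\in I$, the pair $x_{i-1}\to x_i$ is an arc of $G_{B_i}$ whose tail has out-degree at most $\lambda b_i$.
- For $i\notin I$, $0\le x_i-x_{i-1}\le1+\lambda n/(b_i\tau)$.

There are $M$ choices for the first window, and $n/(b_i\tau)\ge1$, so both size bounds follow.

The set $E$ is determined by $\tau$, $M$, the profile, the intervals forming all $P_x$ and $Q_y$, and, in case (b), the set $I$ and the graphs $G_{B_i}$ for $i\in I$. Each interval or arc takes $O(\log w)$ bits, and Lemma III.2 bounds the number of arcs. ∎

## IV. Lower Bounds on Optimality

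A random instance is not captured by any set that is both small and easy to describe.

**Lemma IV.1.** *Fix $0<\varepsilon<1$. W.h.p., no set of size at most $n^2w^{-\varepsilon}$ with a description of at most $nw^{-\varepsilon}$ bits captures $\sigma$.*

*Proof.* Let $N=\lceil n/\lambda\rceil$. Any $N$ given pairs all agree with $\sigma$ with probability at most $(n-N)!/n!\le(e/n)^N$. A fixed set $E$ of the stated size therefore captures $\sigma$ with probability at most

$$\binom{|E|}{N}\Big(\frac en\Big)^N\le(e^2\lambda w^{-\varepsilon})^N\le4^{-N}$$

for large $w$. There are at most $2^{N+1}$ descriptions, so a union bound applies. ∎

The *exponents* of a profile are the numbers $\beta_i=\log_w b_i\in[0,1]$. They obey three constraints. Informally, an object must wait somewhere deep, it must be able to reach its goal stack, and it must be able to reach its goal depth.

**Lemma IV.2.** *Fix $K$, $m\ge1$, and $0<\varepsilon<\min\{\alpha,1\}/20$. W.h.p., every heavy profile of objects moved $m$ times, in every solution with at most $Kn$ actions, satisfies the following.*

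*(i) $m\ge2$ and $\min_i\beta_i\le2\varepsilon$.*

*(ii) If $\beta_i\le\alpha-2\varepsilon$ for all $i\in I$, then*
$$\sum_{i\in I}\beta_i+\sum_{i\notin I}(1-\beta_i)\ge1-2\varepsilon.$$

*(iii) For LSR, if $\max_i\beta_i\le\alpha-3\varepsilon$, then*
$$\sum_i\beta_i+\max_i\beta_i\ge1+\alpha-4\varepsilon.$$

*Proof.* Assume the event of Lemma IV.1. Each application of Lemma III.3 below gives a description of at most $nw^{-2\varepsilon+o(1)}$ bits. The corresponding set must therefore have more than $n^2w^{-\varepsilon}$ elements.

For (i), use part (a) with $\tau=d$. It gives $\min_i b_i\le w^{\varepsilon+o(1)}$, which also excludes $m=1$.

For (ii), use part (b) with $\tau=d$. It gives
$$\prod_{i\in I}b_i\prod_{i\notin I}(w/b_i)\ge w^{1-\varepsilon-o(1)}.$$

For (iii), use part (b) with $I=\{1,\dots,m-1\}$ and $\tau=\lceil w^{2\varepsilon}\max_i b_i\rceil$, which is at most $d$ for large $w$. It gives $\tau\prod_i b_i\ge nw^{-\varepsilon-o(1)}$. ∎

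**Theorem IV.1.** *Fix $K$ and $\alpha>0$. W.h.p., every C-LSR solution with at most $Kn$ actions moves all but $o(n)$ objects at least 4 times. Likewise, every such LSR solution moves all but $o(n)$ objects at least $f^-(\alpha)$ times.*

*Proof.* An unmoved object starts in its goal stack. The expected number of objects that do so is $d$, so w.h.p. there are $o(n)$ of them.

For bounded $m$ there are $(\log w)^{O(1)}$ profiles, so those that are not heavy account for $o(n)$ objects. It suffices to show that no heavy profile has $m$ below the claimed value.

Take $\varepsilon$ sufficiently small in terms of $\alpha$, and relabel the exponents of such a profile so that $\beta_1\le\dots\le\beta_{m-1}$. By (i), $m\ge2$ and $\beta_1\le2\varepsilon$. Applying (ii) with $I=\{1\}$ gives

$$\sum_{i\ge2}\beta_i\le m-3+4\varepsilon. \tag{1}$$

This excludes $m=2$. If $m=3$, then $\beta_2\le4\varepsilon$, and (ii) with $I=\{1,2\}$ gives $6\varepsilon\ge1-2\varepsilon$, a contradiction. Hence $m\ge4$ for both problems.

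Now consider LSR with $\alpha>1/2$, and suppose $m=4$. By (1), $\beta_2+\beta_3\le1+4\varepsilon$, so $\beta_2\le\frac12+2\varepsilon\le\alpha-2\varepsilon$. Then (ii) with $I=\{1,2\}$ gives $\beta_3\le\beta_2+4\varepsilon$, and therefore $\beta_3\le\frac12+4\varepsilon\le\alpha-3\varepsilon$. So (iii) applies and yields

$$1+\alpha-4\varepsilon\le\beta_1+(\beta_2+\beta_3)+\beta_3\le\tfrac32+10\varepsilon.$$

This is false for small $\varepsilon$. Hence $m\ge5$.

Finally, if $\alpha>1$, then (iii) always applies. Together with (1), it gives

$$1+\alpha-4\varepsilon\le2\varepsilon+(m-3+4\varepsilon)+1.$$

Thus $m\ge\alpha+3-10\varepsilon$. Since $m$ is an integer, $m\ge\lceil\alpha\rceil+3$ for small $\varepsilon$. ∎

## V. An Asymptotically Optimal Solver

The solver applies one *pass* to the initial arrangement and another to the goal arrangement. The two results almost agree, and a cheap repair joins them. Reversing the second pass completes the solution.

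Set $r=0$ for C-LSR, and also for LSR with $\alpha<1/2$. Otherwise set $r=\max\{1,\lfloor\alpha\rfloor\}$. The target is $r+4$ actions per object.

Fix $0<\delta<\min\{1/2,\alpha/2\}$. If $r\ge1$, also require $\delta<\alpha/(r+1)<1-\delta$, which is possible because $\alpha<r+1$. Put

$$h=\lceil dw^{-\delta}\rceil,\qquad D=d-h,\qquad L=\lfloor w^{1-\delta}\rfloor,\qquad g=\Big\lfloor\sqrt{w-(r+1)L}\Big\rfloor.$$

For large $w$, these satisfy $Lh\ge D$, $g^2+g+r\le w$, and $w-g^2=O(w^{1-\delta})$.

**Repair.** The repair uses the upper bound of [1]: every LSR instance can be solved in polynomial time with $O(wd\max\{\log w,\log d\})$ actions.

**Lemma V.1.** *Let arrangements $X$ and $Y$ have the same empty stack. Suppose they agree outside the top $h'=O(h)$ positions of each stack and $\rho=O(w^{1-\delta})$ entire special stacks. Then $X$ can be transformed into $Y$ with $o(n)$ actions.*

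*Proof.* Let $u=\lceil dw^{-\delta/2}\rceil$ and $H=h'+u$. The top $H$ positions of the full stacks, together with the bottom $H$ positions of the empty stack, form an LSR system of depth $H$. By [1], its objects can be permuted arbitrarily with $O(wH\log w)=o(n)$ actions.

Apply the following actions to both $X$ and $Y$. First, in each non-special full stack, exchange the top $h'$ objects with the $u$ objects beneath them. The top $u$ objects of these stacks now agree.

Next, treat the special stacks one at a time. Fill the currently empty stack from the top $u$ positions of $\lceil d/u\rceil$ non-special stacks not yet used for this purpose. Then empty the special stack into the vacancies. This takes $2\rho d=o(n)$ actions in total and uses $O(w^{1-\delta/2})$ non-special stacks.

The resulting arrangements have the same empty stack and agree outside the top $H$ positions of each stack. One more application of [1] joins them, and reversing the actions applied to $Y$ finishes the transformation. ∎

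**Passes.** The bottom $D$ positions of a stack form its *body*. The contents of the top $h$ positions form a *pile*, which acts as a stack of capacity $h$ while the body below it is full. A pile keeps its identity when relocated to another stack. Among the $w$ piles, designate $g^2$ *block piles*, $r$ *layers* of $L$ piles each, and a *reserve* of $L$ piles.

A pass uses $a\in\{0,r\}$ layers and runs along a sequence of distinct stacks $s_0=0,s_1,\dots,s_{g^2+g+a}$. For $1\le i,j\le g$, *batch* $i$ consists of $s_{(i-1)g+1},\dots,s_{ig}$, and *cell* $(i,j)$ is the stack $s_{ig+j+a-1}$.

Some objects in the bodies of the batches are declared *active* and given a color in $\{1,\dots,g\}$. All other objects are *fillers*. Define:

- $U_t$, the set of active objects in $s_t$, for $1\le t\le g^2$;
- the *blocks*, which are the color classes of the sets $U_t$;
- $V_{ij}$, the set of active objects of color $j$ in batch $i$.

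Each $U_t$ and each $V_{ij}$ is a union of $g$ blocks, possibly empty. The purpose of the pass is to put $V_{ij}$ at the bottom of cell $(i,j)$.

Round $t=1,\dots,g^2+g+a$ starts with $s_{t-1}$ empty and all other stacks full. It has four steps.

1. If $s_{t-1}$ is cell $(i,j)$, move $V_{ij}$ into it from the block piles. Complete the body of $s_{t-1}$ with fillers from the reserve.
2. Relocate the pile of $s_t$ onto $s_{t-1}$, preserving its order.
3. If $a>0$, transfer the active objects of layer $a$ to the block piles. Then transfer those of layer $a-1$ to layer $a$, and so on, until layer 1 is cleared.
4. Empty the body of $s_t$. Its fillers go to the reserve. Its active objects go to layer 1, or to the block piles if $a=0$.

Thus $U_t$ reaches the block piles in round $t+a$, and $V_{ij}$ leaves them in round $ig+j+a$.

If $\alpha\ge1/2$, each block receives its own pile. The blocks of batch 1 take the $g^2$ block piles. In later rounds, the $g$ arriving blocks take the $g$ piles just vacated, matched in decreasing order of block size.

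If $\alpha<1/2$, each active object receives its own block pile, with the piles just vacated used first. At most two batches occupy the block piles at once, so $2gd\le g^2$ piles suffice.

For $t=ig+j$ with $1\le i<g$ and $1\le j\le g$, let $\Delta_t$ be the $\ell_1$ distance between the decreasingly sorted block sizes of $U_t$ and of $V_{ij}$. The pass is *balanced* if:

- **(B1)** every $U_t$ and $V_{ij}$ has between $D-O(h)$ and $D$ objects, and every block has at most $h$;
- **(B2)** $\sum_t\Delta_t=o(n)$.

The *load vector* of $U_t$ in a layer records how many of its objects each pile receives. A layer is *steady* if its load vectors have entries at most $h$ and lie within $\ell_1$ distance $o(d)$ of one fixed vector, uniformly in $t$.

**Lemma V.2.** *A balanced pass with $a$ steady layers can be executed with at most $(a+2)n+o(n)$ actions. It leaves its last stack empty and puts each $V_{ij}$ at the bottom of cell $(i,j)$.*

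*The order within each $V_{ij}$ can be prescribed arbitrarily if $\alpha<1/2$. For $\alpha\ge1/2$, a prescribed order can be realized whenever each block reaches the block piles in order of increasing prescribed depth.*

*Proof.* Active objects are kept above the fillers in each pile, and the reserve holds only fillers. Step 1 is possible because $Lh\ge D$. It leaves exactly $D$ vacancies in the piles.

In Step 2, suppose the pile of $s_t$ holds $y$ objects. The other piles then have $D-h+y\ge y$ vacancies. Move the $y$ objects into those vacancies, and retrieve them in reverse order onto $s_{t-1}$. This preserves their order, restores the other piles, and costs at most $2h$.

Before each transfer in Steps 3 and 4, the vacancies outside the reserve lie in the piles just cleared of active objects. Let $u$ be their vector. The reserve has the other $D-\|u\|_1$ vacancies. The transfer needs a vacancy vector $v$, supported on piles without active objects, with entries at most $h$ and $\|v\|_1\le D$.

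Move fillers from piles with $v_p>u_p$ to piles with $u_p>v_p$, and settle the net difference with the reserve. The reserve has enough vacancies because $\|v\|_1\le D$, and enough fillers because $Lh\ge D$. This adjustment costs at most $\|u-v\|_1$. The transfer then fills the receiving piles exactly. In Step 4, the vacancies of the reserve exactly accommodate the fillers of $s_t$, so the round ends with $s_t$ empty.

Each active object takes $a+2$ actions in Steps 1, 3 and 4. All other actions are overhead. The first and last $g+a$ rounds have overhead $O(d)$ each, which is $o(n)$ in total. In any other round, the overhead consists of:

- $O(h)$ for the relocation and for fillers entering or leaving bodies, by (B1);
- $o(d)$ for adjusting the layers, by steadiness;
- the adjustment of the block piles, which costs at most the corresponding $\Delta_t$ if $\alpha\ge1/2$, and $O(h)$ otherwise.

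By (B2), the total is $o(n)$.

For $\alpha<1/2$, every object of $V_{ij}$ is on top of its own pile, so any order is available. Otherwise, the stated arrival order puts the deepest-destined object of each block on top of its pile. Merging the $g$ piles then realizes the prescribed order. ∎

**Sorting in the Layers.** Suppose $r\ge1$ and let $q=\lfloor d^{1/(r+1)}\rfloor$. The choice of $\delta$ gives $w^\delta=o(q)$ and $q=o(L)$.

Give the objects of $U_t$ distinct ranks. List them in the order in which they leave $s_t$, and cut the list into $q^{r-1}$ consecutive *chunks* whose sizes differ by at most one. Under (B1), each chunk has $(1+o(1))q^2$ objects.

**Lemma V.3.** *Assume (B1), and suppose no chunk has a subsequence of length $4q$ that is monotone in rank. Then $r$ steady layers can deliver each $U_t$ to the block piles in order of increasing rank.*

*Proof.* A sequence with no decreasing subsequence of length $4q$ splits greedily into at most $4q$ increasing subsequences, and the symmetric statement also holds. Split every chunk in the same one of these two ways, chosen below.

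Let $\ell=\lceil4q^2/L\rceil$. Cut each subsequence into pieces of length $\ell$ and at most one shorter remainder. A chunk has at most $L/2$ full pieces and at most $4q\le L/2$ remainders. Its remainders contain at most $4q(\ell-1)\le16q^3/L=o(q^2)$ objects.

As a chunk leaves $s_t$, send its full pieces to piles $1,2,\dots$ of layer 1, one piece per pile, and its remainders to the following piles. Its contribution to the load vector is within $o(q^2)$ of the vector with $\ell$ in the first $\lfloor q^2/\ell\rfloor$ coordinates and zero elsewhere. Summing over the chunks gives error $o(d)$. Each pile receives at most
$$q^{r-1}\ell\le d/q^2+4d/L\le h$$
objects. Hence layer 1 is steady.

When layer 1 is cleared, take the chunks in reverse order and merge the pieces of each into one monotone run. If $r=1$, the single run is the output. Otherwise, place the runs cyclically on the first $q$ piles of layer 2.

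To clear a later layer, repeatedly merge the top runs of its $q$ piles, again placing the results cyclically on $q$ piles of the next layer. Layer $y\ge2$ holds $q^{r+1-y}$ runs, so clearing layer $r$ produces a single run. In each of these layers, every one of the $q$ piles receives the objects of $q^{r-2}$ chunks. That is $(1+o(1))q^r\le h$ objects, so these layers are steady as well.

Each merge reverses the direction of the runs. Choose the initial direction, according to the parity of $r$, so that the output is increasing. ∎

**Meeting in the Middle.** Fix a *forward* pass with no layers and a *backward* pass with $r$ layers. Choose their stack sequences independently of $\sigma$, so that they end at the same stack and backward cell $(j,i)$ is forward cell $(i,j)$. This is possible because the cells are $g^2$ consecutive terms of a sequence, preceded by $g+a$ other stacks and followed by one.

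Let $R_i$ be the set of body positions in forward batch $i$, and $C_j$ the set of body positions in backward batch $j$. The object starting at $p$ is active if $p\in R_i$ and $\sigma(p)\in C_j$ for some $i,j$. It has color $j$ in the forward pass, which starts from the initial arrangement. It has color $i$ in the backward pass, which starts from the goal arrangement given by $\sigma$. Both passes therefore assign it to the same cell.

**Lemma V.4.** *W.h.p., both passes are balanced.*

*Proof.* Since $\sigma^{-1}$ is also uniform, it suffices to treat the forward pass. Both $|U_t|$ and $|V_{ij}|$ are hypergeometric with mean

$$\frac{g^2D^2}{n}=D\cdot\frac{g^2}{w}\cdot\frac Dd,$$

which lies between $D-O(h)$ and $D-h/2$. By the Chernoff bound for hypergeometric variables [9, Theorem 2.10], a deviation of at least $h/2$ has probability at most $2\exp(-h^2/(12d))$. This is smaller than any fixed inverse power of $w$, because $2\delta<\alpha$.

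Every block size $Z$ has the same hypergeometric law, with mean $k=gD^2/n\le d/g$. For integers $x\ge1$,

$$p_x:=\Pr(Z\ge x)\le\mathbb E\binom Zx\le\frac{k^x}{x!}. \tag{2}$$

Since $k=o(h)$, this gives $p_h\le e^{-h}$ for large $w$. A union bound proves (B1).

The $g$ block sizes of one $U_t$, or of one $V_{ij}$, are the intersection sizes of a uniformly random subset of fixed size with $g$ disjoint sets. Such multivariate hypergeometric variables are negatively associated [10]. In particular, the indicators that they are at least $x$ have nonpositive covariances. The number $N_x$ of blocks of size at least $x$ thus has mean $gp_x$ and variance at most $gp_x$.

For two decreasingly sorted vectors of nonnegative integers, the $\ell_1$ distance equals $\sum_{x\ge1}|N_x-N'_x|$, where $N_x$ and $N'_x$ count their entries that are at least $x$. Hence

$$\mathbb E\Delta_t\le2\sum_{x\ge1}\sqrt{gp_x}=O\big(\sqrt g\,(k+\sqrt k)\big)=O\big(d/\sqrt g+\sqrt d\big)=o(d).$$

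The sum is estimated by (2) throughout when $k\le1$. When $k>1$, use $p_x\le1$ for $x\le6k$ and $p_x\le(e/6)^x$ beyond. Markov's inequality now gives (B2). ∎

**Theorem V.1.** *Fix $\alpha>0$. A polynomial-time algorithm solves a random instance w.h.p. with at most $(4+o(1))n$ actions for C-LSR, and at most $(f^+(\alpha)+o(1))n$ actions for LSR.*

*Proof.* Assume the event of Lemma V.4. Run the forward pass, placing the blocks of each cell in the order of their source stacks and preserving the vertical order within each block. Lemma V.2 permits this. Call the result $X$.

The backward pass must place each active object at its depth in $X$. There are three cases.

*LSR with $\alpha<1/2$.* Lemma V.2 permits any order.

*C-LSR.* First reorder the active objects within each goal body so that every backward block has the same vertical order as in $X$. This is still a valid goal arrangement, and all blocks are unchanged as sets. Each block now reaches the block piles in increasing depth in $X$, so Lemma V.2 applies.

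*LSR with $\alpha\ge1/2$.* Rank the active objects by their depth in $X$, breaking ties by stack number. These ranks depend on $\sigma$ only through the set of objects assigned to each goal body. Conditional on these sets, the order within each goal body is uniform. Each chunk is therefore in uniformly random relative order.

A chunk has at most $2q^2$ objects, so it contains a monotone subsequence of length $4q$ with probability at most

$$\frac{2}{(4q)!}\binom{2q^2}{4q}\le2\Big(\frac{e^2}{8}\Big)^{4q}.$$

There are polynomially many chunks, and $q$ is at least a fixed positive power of $w$. So w.h.p. the hypothesis of Lemma V.3 holds, and Lemma V.2 applies.

In every case, the result $Y$ of the backward pass has the same empty stack as $X$. By (B1), the two agree in every cell except in its top $O(h)$ positions. Only $O(w^{1-\delta})$ stacks are not cells, so Lemma V.1 joins $X$ to $Y$ with $o(n)$ actions.

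The forward pass, the repair, and the reversed backward pass use at most $2n+(r+2)n+o(n)$ actions, as claimed. Every step is computable in polynomial time. If a required condition fails, the solver of [1] is used instead. If a C-LSR input lists only goal stacks, assigning goal depths at random produces a uniform $\sigma$. ∎

The two bounds combine into the staircase law.

**Theorem V.2.** *Consider a uniformly random instance with $w$ full stacks of depth $d$ and one empty buffer, where $w\to\infty$ and $\log d/\log w\to\alpha\in(0,\infty)$. W.h.p.,*

$$\mathrm{OPT}_{\text{C-LSR}}=(4+o(1))\,n,$$

$$(f^-(\alpha)-o(1))\,n\le\mathrm{OPT}_{\text{LSR}}\le(f^+(\alpha)+o(1))\,n.$$

*Moreover, w.h.p. every optimal C-LSR solution moves all but $o(n)$ objects exactly 4 times. If $\alpha\notin\{\frac12,2,3,4,\dots\}$, every optimal LSR solution moves all but $o(n)$ objects exactly $f^-(\alpha)=f^+(\alpha)$ times.*

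*Proof.* Theorem V.1 gives the upper bounds. Theorem IV.1 then applies to all optimal solutions with $K=f^+(\alpha)+1$ and gives the lower bounds. When the bounds agree at an integer $f$, all but $o(n)$ objects are moved at least $f$ times, while the total is $(f+o(1))n$. Only $o(n)$ objects can therefore be moved more often. ∎

## VI. Conclusion

For random full stacks with one buffer and $d=w^{\alpha+o(1)}$, sorting by goal stack takes four actions per object. Sorting by goal position follows an integer staircase in $\alpha$. The lower bounds show why the cost exceeds what blocking counts suggest: a typical object needs one deep stay in which to wait, and at least two further stays to reach its goal stack.

The results are asymptotic, and no claim is made about the solver's performance at practical sizes. The exact LSR cost at the thresholds remains open, as does the question of whether worst-case instances follow the same staircase. Additional buffers would weaken Lemma III.1, and it would be useful to know how many are needed to save one action per object.
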